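\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,enumerate}
\usepackage[round]{natbib}
\usepackage[sc]{mathpazo}

\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\obs}{\textup{obs}}
\newcommand{\Hn}{H_{0\textup{N}}(C,x)}
\newcommand{\ind}{\overset{\textup{d}}{\to}}
\newcommand{\inP}{\overset{\mathbb{P}}{\to}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\onehalfspacing
\title{\bf A Short Proof of the Wu--Ding Theorem on\\ Randomization Tests for Weak Null Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
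\maketitle

\begin{abstract}
Wu and Ding justified the studentized Fisher randomization test for weak null hypotheses in completely randomized experiments with a fixed number of arms of comparable sizes. Under finite population regularity conditions, the null sampling distribution of their statistic has a limit dominated by a chi-squared distribution. With bounded fourth moments, its randomization distribution converges to that chi-squared distribution almost surely. Their proof rests on a combinatorial central limit theorem, an exponential inequality for sampling without replacement, and finite population strong laws. We prove the full theorem without these tools. We use one second moment inequality, H\'ajek's coupling with independent assignments, and the fact that a sum of squares about the mean cannot decrease when units are added. The last fact lets the weak law of large numbers supply the almost sure conclusion. The same proof replaces the fourth moment bound by the weaker requirement that the largest squared deviation of the potential outcomes be $o(N/\log N)$, where $N$ is the number of units. An example shows that $O(N/\log N)$ is not enough.
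\end{abstract}

\section{Introduction to the Studentized Randomization Test}

\subsection{Literature Review}
The Fisher randomization test (FRT) is exact when the null hypothesis specifies every individual treatment effect \citep{Fisher35}. A weak null hypothesis specifies only average effects \citep{Neyman23}, and the FRT can then reject too often. Studentization is the standard remedy. \citet{Janssen97} and \citet{CR13} developed it for independent samples, and \citet{DD18} for the one-way layout with fixed potential outcomes. \citet[Theorem 1]{WD21} treated general linear contrasts in completely randomized experiments. Their theorem is the subject of this paper.

The original proof has two main inputs. One is the finite population central limit theorem of \citet{LD17}, which builds on the vector central limit theorem for rank statistics of \citet{Fraser56}. The other is a strong law for sample variances, which Wu and Ding derive under bounded fourth moments from an exponential inequality of \citet{Bloniarz16}. Later work has kept this route. \citet{ZD21} extend the strong law to rerandomization. \citet{CF22} also assume fourth moments, and refer to Wu and Ding's proof for the limit of the reference distribution.

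Recent work has studied neighboring questions. \citet{LSZ26} establish asymptotic validity of studentized tests in saturation designs. \citet{SDT26} obtain finite-sample validity for binary outcomes in certain balanced designs. \citet{CKW26} describe the nonnormal sampling limits that arise when a few units dominate the variation.

\subsection{Our Contributions}
We give a short, self-contained proof of Wu and Ding's theorem. Beyond elementary probability, it uses only the Lindeberg--Feller theorem for independent summands.

The main simplification is in the almost sure statement. That statement does not need the sample variance to converge almost surely. It needs only that the sum of squares in one arm outgrow the largest squared deviation. A sum of squares is monotone in the set of units, and an arm can be generated so that it contains about $\log N$ independent subsamples. The arm can have a small sum of squares only if all of these subsamples do. By the weak law, each does so with probability eventually below $e^{-2}$, so all do with probability at most $N^{-2}$. This argument replaces both the exponential inequality and the strong laws. It also requires less than four moments.

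The individual devices have earlier sources. Taking a union of independent random subsets is the usual modern proof of the threshold theorem of \citet{BT87}; see \citet[Theorem 2.1.1]{Kriv26}. The coupling with independent assignments is due to \citet{Hajek60}. \citet{CR13} use a related coupling for several samples, and \citet{TLSD26} and \citet{CKW26} use H\'ajek's coupling in experiments. From Wu and Ding we keep the ideas of standardizing the imputed outcomes and bounding their variance below by means of one arm. What we add is the monotonicity argument for the almost sure limit, which we have not seen in this setting, and the weaker condition that it yields.

\subsection{Organization and Notation}
Section \ref{s:fw} defines the experiment, the test and the assumptions. Section \ref{s:main} states the results, and Section \ref{s:disc} discusses their scope. The supplementary material, which follows the references, contains all proofs.

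We write $1_J$ for the vector of $J$ ones, $1(\cdot)$ for an indicator, and $A\preceq B$ when $B-A$ is positive semi-definite. The variables $\xi_1,\xi_2,\ldots$ are independent standard normals. A simple random sample of size $n$ is a uniformly distributed $n$-element subset of $\{1,\ldots,N\}$. Limits are taken as $N\to\infty$, and we usually omit the index $N$.

\section{Framework}\label{s:fw}

\subsection{Completely Randomized Experiments}
Unit $i\in\{1,\ldots,N\}$ has a fixed real potential outcome $Y_i(j)$ under each treatment $j\in\{1,\ldots,J\}$. Put $Y_i=(Y_i(1),\ldots,Y_i(J))^\tp$ and
\[
\bar Y=\frac1N\sum_{i=1}^NY_i,\qquad y_i=Y_i-\bar Y,\qquad
S=\frac1{N-1}\sum_{i=1}^Ny_iy_i^\tp,\qquad \Delta=\max_{i,j}y_i(j)^2 .
\]
Fix arm sizes $N_1,\ldots,N_J\ge2$ with sum $N$. In a completely randomized experiment (CRE), the assignment $W=(W_1,\ldots,W_N)$ is uniform over all vectors in $\{1,\ldots,J\}^N$ with these arm sizes. Thus each arm $G_j=\{i:W_i=j\}$ is a simple random sample of size $N_j$.

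We observe $Y_i^\obs=Y_i(W_i)$. Let $\hat{\bar Y}(j)$ and $\hat S(j,j)$ be the sample mean and sample variance in arm $j$, the latter with divisor $N_j-1$. Collect the means in the vector $\hat{\bar Y}$, and put $\hat D=\diag\{N\hat S(j,j)/N_j\}_{j=1}^J$.

\subsection{Fisher Randomization Tests}
Let $C\in\RR^{m\times J}$ have full row rank and satisfy $C1_J=0$, and let $x\in\RR^m$. The weak null hypothesis and the studentized statistic are
\[
\Hn:\ C\bar Y=x,\qquad\qquad X^2=N(C\hat{\bar Y}-x)^\tp(C\hat DC^\tp)^{-1}(C\hat{\bar Y}-x).
\]
We set the statistic to zero whenever the matrix to be inverted is singular.

Choose $z\in\RR^J$ with $Cz=x$. Wu and Ding specify $z$ through additional linear constraints, but any solution will do. The FRT has three steps.
\begin{enumerate}[{FRT}-1.]
\item Impute $Y_i^*(j)=Y_i^\obs-z_{W_i}+z_j$ for all $i$ and $j$.
\item Draw a uniform permutation $\pi$ of the units, independently of $W$. Let $X_\pi^2$ be the statistic computed from the treatments $W_{\pi(i)}$ and the outcomes $Y_i^*(W_{\pi(i)})$.
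\item Report $p_{\textup{FRT}}=\PP(X_\pi^2\ge X^2\mid W)$.
\end{enumerate}
The law of $X^2$ is the \emph{sampling distribution}. The conditional law of $X_\pi^2$ given $W$, written $X_\pi^2\mid W$, is the \emph{randomization distribution}.

\subsection{Asymptotics for Finite Populations}
We consider one population and one CRE for each large $N$, with $J$, $C$, $x$ and $z$ fixed. The following are Wu and Ding's assumptions.

\begin{assume}\label{A}
For each $j$, $N_j/N\to p_j\in(0,1)$. The vector $\bar Y$ and the matrix $S$ have finite limits, and the limit $S_\infty$ of $S$ has positive diagonal entries. Finally, $\Delta=o(N)$.
\end{assume}

\begin{assume}\label{B}
The conditions of Assumption \ref{A} hold with $\Delta=o(N)$ replaced by the bound $N^{-1}\sum_iy_i(j)^4\le L$, for a constant $L$ and all $j$ and $N$.
\end{assume}

Assumption \ref{B} gives $\Delta\le(LN)^{1/2}$. It therefore implies both Assumption \ref{A} and
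\begin{equation}\label{e:log}
\Delta=o(N/\log N).
\end{equation}
Likewise, a bounded absolute central moment of any order $2+\epsilon>2$ gives $\Delta=O(N^{2/(2+\epsilon)})$, and hence \eqref{e:log}. Define the positive definite matrix $D=\diag\{S_\infty(j,j)/p_j\}_{j=1}^J$.

\section{The Studentized Statistic}\label{s:main}

\subsection{Sampling and Randomization Distributions}
The next theorem contains Theorem 1 of \citet{WD21}.

\begin{thm}\label{t:main}
Suppose Assumption \ref{A} holds.
\begin{enumerate}[(i)]
\item Under $\Hn$, we have $X^2\ind\sum_{j=1}^ma_j\xi_j^2$. The $a_j$ are the eigenvalues of the matrix $(CDC^\tp)^{-1}C(D-S_\infty)C^\tp$, and they lie in $[0,1]$.
\item If \eqref{e:log} also holds, and in particular under Assumption \ref{B}, then $X_\pi^2\mid W\ind\chi_m^2$ almost surely, whether or not $\Hn$ is true.
\end{enumerate}
\end{thm}

Wu and Ding take the assignments to be independent across $N$. Part (ii) holds for any joint distribution of these assignments.

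Control of type I error needs only convergence in probability of the randomization distribution, the mode used by \citet{CF22}. For this, the proof does not need \eqref{e:log}.

\begin{cor}\label{c:level}
Under Assumption \ref{A}, $\sup_t|\PP(X_\pi^2\ge t\mid W)-\PP(\chi_m^2\ge t)|\inP0$. If $\Hn$ also holds, then $\limsup_N\PP(p_{\textup{FRT}}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\end{cor}

\subsection{The Logarithmic Factor}
For almost sure convergence, the $o$ in \eqref{e:log} cannot be replaced by $O$.

\begin{prop}\label{p:sharp}
Let $J=2$, $C=(1,-1)$, $x=0$, $z=0$ and $N_1=\lfloor N/2\rfloor$, with assignments independent across $N$. There are populations satisfying Assumption \ref{A}, $\Hn$ and $\Delta=O(N/\log N)$ for which, with probability one, $X_\pi^2\mid W$ does not converge to $\chi_1^2$.
\end{prop}

\section{Discussion}\label{s:disc}
The proof uses one weak law for sample variances twice. Applied to whole arms, it shows that $\hat D$ converges. Applied to subsamples of size proportional to $N/\log N$, it gives the almost sure limit of the randomization distribution. The resulting lower bound on the sum of squares has order $N/\log N$, although the true order is $N$. This loss is harmless because the studentized statistic does not depend on the scale of the outcomes.

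We have treated scalar outcomes under complete randomization with a fixed number of arms. Wu and Ding also study other test statistics, stratified experiments and vector outcomes, and we do not revisit those results.

\clearpage
\begin{center}{\bf\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

Sections \ref{a:lem} and \ref{a:main} contain the entire proof of Theorem \ref{t:main}. Section \ref{a:other} proves Corollary \ref{c:level} and Proposition \ref{p:sharp}.

We use the following case of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdV98}. Suppose that, for each $N$, the random vectors $\zeta_1,\ldots,\zeta_N\in\RR^J$ are independent, with norms bounded by a constant that tends to zero with $N$. If $\sum_i\Cov(\zeta_i)\to\Sigma$, then $\sum_i(\zeta_i-\EE\zeta_i)\ind\mathcal N(0,\Sigma)$. The matrix $\Sigma$ may be singular.

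For a nonempty set $G$ of units, define the sum of squares about the mean,
\[
Q_j(G)=\min_{c\in\RR}\sum_{i\in G}\{Y_i(j)-c\}^2 .
\]
Then $\hat S(j,j)=Q_j(G_j)/(N_j-1)$. Enlarging $G$ adds nonnegative terms for each $c$, so it cannot decrease $Q_j(G)$.

\section{Lemmas}\label{a:lem}

\begin{lem}\label{l:ex}
If $I_1,\ldots,I_N$ are bounded exchangeable random variables and the constants $c_i$ sum to zero, then $\EE(\sum_ic_iI_i)^2\le2\,\EE(I_1^2)\sum_ic_i^2$.
\end{lem}
\begin{proof}
Since $\sum_{i\ne l}c_ic_l=-\sum_ic_i^2$, the left side equals $\{\EE(I_1^2)-\EE(I_1I_2)\}\sum_ic_i^2$. The Cauchy--Schwarz inequality gives $|\EE(I_1I_2)|\le\EE(I_1^2)$.
\end{proof}

\begin{lem}\label{l:wlln}
Under Assumption \ref{A}, let $G$ be a simple random sample whose size $n$ satisfies $\Delta/n\to0$. Then $Q_j(G)/n\inP S_\infty(j,j)$ for each $j$.
\end{lem}
\begin{proof}
Put $v=N^{-1}\sum_iy_i(j)^2$, so that $v\le\Delta$ and $v\to S_\infty(j,j)$. Apply Lemma \ref{l:ex} to $I_i=1(i\in G)/n$, for which $\EE(I_1^2)=1/(nN)$. First take $c_i=y_i(j)$. Then take $c_i=y_i(j)^2-v$, for which $\sum_ic_i^2\le\sum_iy_i(j)^4\le Nv\Delta$. We obtain
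\[
\EE\Big\{\frac1n\sum_{i\in G}y_i(j)\Big\}^2\le\frac{2v}{n}\to0,\qquad
\EE\Big\{\frac1n\sum_{i\in G}y_i(j)^2-v\Big\}^2\le\frac{2v\Delta}{n}\to0 .
\]
The claim follows because $Q_j(G)/n=n^{-1}\sum_{i\in G}y_i(j)^2-\{n^{-1}\sum_{i\in G}y_i(j)\}^2$.
\end{proof}

\begin{lem}\label{l:clt}
Under Assumption \ref{A}, $N^{1/2}(\hat{\bar Y}-\bar Y)\ind\mathcal N(0,D-S_\infty)$.
\end{lem}
\begin{proof}
We use H\'ajek's coupling. Draw independent labels $W_1',\ldots,W_N'$ with $\PP(W_i'=j)=N_j/N$, and let $N_j'$ be the number equal to $j$. Among the assignments with arm sizes $N_1,\ldots,N_J$, choose $W$ uniformly from those that differ from $W'$ in the fewest positions. This construction treats the units symmetrically, so the pairs $(W_i,W_i')$ are exchangeable. In particular, $W$ has the law of a CRE.

Moving surplus units into the arms that are too small changes at most $\sum_j|N_j'-N_j|$ labels. Each $N_j'$ is binomial with mean $N_j$ and variance at most $N$. Hence $\PP(W_1\ne W_1')\le JN^{-1/2}$.

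Let $\zeta_i\in\RR^J$ have coordinates $\zeta_i(j)=N^{1/2}\,1(W_i'=j)\,y_i(j)/N_j$. Coordinate $j$ of the difference $N^{1/2}(\hat{\bar Y}-\bar Y)-\sum_i\zeta_i$ is
\[
\frac{N^{1/2}}{N_j}\sum_{i=1}^Ny_i(j)\{1(W_i=j)-1(W_i'=j)\}.
\]
By Lemma \ref{l:ex}, its second moment is at most $(N/N_j^2)\cdot2JN^{-1/2}\cdot(N-1)S(j,j)\to0$.

It remains to find the limit of $\sum_i\zeta_i$. The $\zeta_i$ are independent, and their means $N^{-1/2}y_i$ sum to zero. Each has at most one nonzero coordinate. Therefore $|\zeta_i|\le(N\Delta)^{1/2}/\min_jN_j\to0$, and
\[
\sum_{i=1}^N\Cov(\zeta_i)=\diag\Big\{\frac1{N_j}\sum_{i=1}^Ny_i(j)^2\Big\}_{j=1}^J-\frac1N\sum_{i=1}^Ny_iy_i^\tp\to D-S_\infty .
\]
The Lindeberg--Feller theorem completes the proof.
\end{proof}

\begin{lem}\label{l:amp}
Let $G$ and $H$ be simple random samples of sizes $N_1$ and $n$, and let $k$ be a positive integer with $kn\le N_1$. Then $\PP\{Q_1(G)\le t\}\le\PP\{Q_1(H)\le t\}^k$ for every $t$.
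\end{lem}
\begin{proof}
Draw $k$ independent copies of $H$. Their union has at most $N_1$ units. Add further units uniformly at random until it has exactly $N_1$. By symmetry, the resulting set has the law of $G$. If $Q_1\le t$ on this set, then by monotonicity $Q_1\le t$ on each of the $k$ independent copies.
\end{proof}

\section{Proof of the Main Theorem}\label{a:main}

\begin{proof}[Proof of Theorem \ref{t:main}]
We first prove (i), and then apply it to the imputed outcomes to prove (ii).

\paragraph{Sampling distribution.}
Put $A=C(D-S_\infty)C^\tp$ and $B=CDC^\tp$. Under $\Hn$, Lemma \ref{l:clt} gives $N^{1/2}(C\hat{\bar Y}-x)\ind\mathcal N(0,A)$. Lemma \ref{l:wlln}, applied to each arm, gives $C\hat DC^\tp\inP B$, and $B$ is positive definite. By Slutsky's theorem, $X^2$ converges in distribution to the squared norm of a $\mathcal N(0,B^{-1/2}AB^{-1/2})$ vector. Diagonalizing this covariance gives the law of $\sum_ja_j\xi_j^2$, where the $a_j$ are the eigenvalues of $B^{-1}A$. They lie in $[0,1]$ because $0\preceq A\preceq B$. This proves (i).

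\paragraph{Randomization distribution for given assignments.}
Put $r_i=Y_i^\obs-z_{W_i}$, with mean $\bar r$, and define
\[
R=\sum_{i=1}^N(r_i-\bar r)^2,\qquad \rho=\max_i(r_i-\bar r)^2/R,
\]
with $\rho=1$ if $R=0$. We claim that
\begin{equation}\label{e:red}
X_\pi^2\mid W\ind\chi_m^2\quad\text{along every fixed sequence of assignments for which }\rho\to0 .
\end{equation}
Given $W$, the permuted assignment is a CRE with potential outcomes $r_i+z_j$. The term $z_j$ leaves the sample variances unchanged, and it cancels from the contrasts because $Cz=x$. Thus $X_\pi^2$ is the statistic $X^2$, with $x=0$, for the population with outcome vectors $r_i1_J$. That statistic is unchanged by a common shift, since $C1_J=0$, and by rescaling. We may therefore replace $r_i$ by
\[
u_i=(r_i-\bar r)\{(N-1)/R\}^{1/2}.
\]
The population $u_i1_J$ has mean zero and covariance $1_J1_J^\tp$, and $\max_iu_i^2/N\le\rho\to0$. It satisfies Assumption \ref{A} and the null hypothesis with $x=0$, so (i) applies. Since $C1_J=0$, we have $A=B$ for this population, and every $a_j$ equals one. This proves \eqref{e:red}.

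\paragraph{Almost sure convergence of $\rho$.}
We have $|r_i|\le\Delta^{1/2}+\max_j|\bar Y(j)-z_j|$. The last term is bounded, and $\liminf\Delta\ge\sigma^2$, where $\sigma^2=S_\infty(1,1)>0$. Hence there is a constant $K$ such that $\max_i(r_i-\bar r)^2\le K\Delta$ for all large $N$ and all $W$. Keeping only arm 1 in the sum $R$ gives $R\ge\sum_{i\in G_1}\{Y_i(1)-z_1-\bar r\}^2\ge Q_1(G_1)$. Thus
\begin{equation}\label{e:rho}
\rho\le K\Delta/Q_1(G_1).
\end{equation}

Take $k=\lceil\log N\rceil$ and $n=\lfloor N_1/k\rfloor$. Then $n\sim p_1N/\log N$, so \eqref{e:log} gives $\Delta/n\to0$. By Lemma \ref{l:wlln}, a simple random sample $H$ of size $n$ satisfies $\PP\{Q_1(H)\le n\sigma^2/2\}\le e^{-2}$ for all large $N$. Lemma \ref{l:amp} then gives
\[
\PP\{Q_1(G_1)\le n\sigma^2/2\}\le e^{-2k}\le N^{-2}.
\]
By the Borel--Cantelli lemma and \eqref{e:rho}, almost surely $\rho\le2K\Delta/(n\sigma^2)$ for all large $N$. This bound tends to zero, so \eqref{e:red} proves (ii).
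\end{proof}

\section{Proofs of Other Results}\label{a:other}

\begin{proof}[Proof of Corollary \ref{c:level}]
Statements \eqref{e:red} and \eqref{e:rho} did not use \eqref{e:log}, and their proofs apply along any subsequence of $N$. Lemma \ref{l:wlln} with $n=N_1$, together with \eqref{e:rho}, gives $\rho\inP0$. Every subsequence therefore has a further subsequence along which $\rho\to0$ almost surely. Along it, \eqref{e:red} and the continuity of $\bar F(t)=\PP(\chi_m^2\ge t)$ show that the supremum in the corollary tends to zero almost surely. This proves the first claim.

It follows that $p_{\textup{FRT}}-\bar F(X^2)\inP0$. Under $\Hn$, Theorem \ref{t:main}(i) then gives $p_{\textup{FRT}}\ind\bar F(\sum_ja_j\xi_j^2)$. The limit is at least $\bar F(\sum_j\xi_j^2)$, which is uniform on $(0,1)$. Applying the portmanteau theorem to the closed set $[0,\alpha]$ proves the second claim.
\end{proof}

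\begin{proof}[Proof of Proposition \ref{p:sharp}]
For $N\ge81$, put $q=\lfloor(\log_3N)/4\rfloor$ and $b=\{N/(2q)\}^{1/2}$. Let $Y_i(1)=(-1)^ib$ for $i\le2q$, let $Y_i(2)=(-1)^ib$ for $2q<i\le4q$, and let all other potential outcomes be zero. Then $\bar Y=0$, $S$ tends to the identity matrix, and $\Delta=b^2=O(N/\log N)$.

Let $E_N$ be the event that units $2,\ldots,2q$ receive treatment 2, while unit 1 and units $2q+1,\ldots,4q$ receive treatment 1. This event prescribes $4q$ treatments. For large $N$,
\[
\PP(E_N)\ge\{(N_1-4q)/N\}^{4q}\ge3^{-4q}\ge1/N .
\]
By the second Borel--Cantelli lemma, almost surely $E_N$ occurs infinitely often.

On $E_N$, the only nonzero observed outcome is $Y_1^\obs=-b$. After any permutation, the arm $j$ containing unit 1 has mean $-b/N_j$ and sample variance $b^2/N_j$. The other arm has mean and variance zero. Hence $X_\pi^2=1$ for every $\pi$, which rules out convergence to $\chi_1^2$.

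Wu and Ding also require positive sample variances for every assignment. To meet this requirement, add $\epsilon_N\{i-(N+1)/2\}$ to both potential outcomes of unit $i$. For sufficiently small $\epsilon_N>0$, the outcomes under each treatment are distinct and the stated conditions still hold. By continuity, we also retain $|X_\pi^2-1|<1/2$ on $E_N$ for every $\pi$, so the conclusion is unchanged.
\end{proof}

\end{document}
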